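# AN INERTIAL SELF-ADAPTIVE SPLITTING PROCEDURE FOR MINIMUM NORM SOLUTIONS OF SPLIT GENERALIZED MIXED EQUILIBRIUM AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harbau and Ugwunnadi approximate the minimum norm solution of a monotone split generalized mixed equilibrium problem and a demimetric fixed point problem in real Hilbert spaces. Their steps require exact solutions of auxiliary equilibrium problems containing all four terms $f,g,B,\psi$. Under the same hypotheses we prove strong convergence of an algorithm in which $B$ is only evaluated, $g$ enters through its values and strongly convex programs, and only $f$ and $\psi$ remain in a resolvent. If $f$ or $\psi$ is continuous, all four terms are separated. The algorithm has finite inner loops and stores a fixed number of vectors. It needs no Lipschitz, uniform or weak continuity and no constraint qualification. We also show that, under the original hypotheses alone, deterministic methods cannot always succeed using only the functions $f(x,\cdot)$, or only the values and separate resolvents of $f$ and $\psi$.

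*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25, 90C33.

*Key words and phrases.* Split generalized mixed equilibrium problem, splitting, minimum norm, inertial algorithm, demimetric mapping.

## 1. Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $\mathrm{Fix}(S)$ is the fixed point set of a mapping $S:K\to H$. For $\tau<1$, the mapping $S$ is $\tau$-*demimetric* [20] if $\mathrm{Fix}(S)\ne\emptyset$ and
$$\langle x-z,x-Sx\rangle\ge\frac{1-\tau}{2}\|x-Sx\|^2\qquad\forall x\in K,\ z\in \mathrm{Fix}(S).\tag{1.1}$$
We say that $I-S$ is *demiclosed at* $0$ if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $x=Sx$.

The equilibrium problem [1] for $F:K\times K\to\mathbb R$ asks for a point of
$$EP(F)=\{z\in K: F(z,y)\ge0\ \ \forall y\in K\}.$$
It is called a generalized mixed equilibrium problem when
$$F(x,y)=f(x,y)+g(x,y)-g(x,x)+\langle Bx,y-x\rangle+\psi(y)-\psi(x),\tag{1.2}$$
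with bifunctions $f,g$, an operator $B:K\to H$ and a function $\psi:K\to\mathbb R$.

For $l=1,2$, let $F_l$ be such a bifunction on $K_l\subset H_l$. Let $A:H_1\to H_2$ be bounded and linear, and let $S:K_1\to H_1$ be demimetric. We seek the element of least norm in
$$\Omega=\{z\in \mathrm{Fix}(S)\cap EP(F_1): Az\in EP(F_2)\}.\tag{1.3}$$

Split equilibrium problems were studied by He [10], and Husain and Asad [11] gave a weakly convergent inertial method for a generalized version. For (1.3), Harbau and Ugwunnadi [9] proposed
$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=(1-\alpha_n)w_n+\alpha_n\mathcal J_nw_n,\\ z_n=(1-\beta_n)w_n+\beta_n\mathcal J_ny_n,\\ x_{n+1}=(1-\gamma_n-\delta_n)w_n+\gamma_n\mathcal J_nz_n,\end{cases}\tag{1.4}$$
where $\mathcal J_n=S_{\lambda_n}T^{F_1}_{r_n}\big(I-\eta_nA^*(I-T^{F_2}_{r_n})A\big)$, $S_\lambda=(1-\lambda)I+\lambda S$, and $T_r^F$ is the resolvent of $F$. Their main result [9, Theorem 3.11] is the strong convergence of (1.4) to $P_\Omega0$.

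Each evaluation of $T^{F_l}_{r_n}$ is itself a regularized generalized mixed equilibrium problem, and (1.4) takes its exact solution for granted. The methods known to us that avoid this in infinite dimensions need hypotheses which are absent from [9].

- Explicit regularized iterations [3] need boundedness conditions on the operator. The line search methods of Tseng [21] and of Iusem and Nasri [12] need forms of uniform continuity.
- Extragradient methods replace the resolvent by convex programs [18]; see [7] for split problems. In Hilbert spaces they rely on Lipschitz-type conditions or joint weak continuity, as in Vuong, Strodiot and Nguyen [22].
- Moudafi [15] and Briceño-Arias [2] treat two bifunctions through their separate resolvents. These methods adapt the ergodic and Douglas–Rachford splittings, whose theory concerns zeros of a sum of monotone operators. Such zeros need not exist here (Example 3.14). The splitting methods of Hai and Vinh [8] use Hölder-type conditions.

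We remove the full resolvents without adding such hypotheses. Our results are as follows.

1. Under the hypotheses of [9], the terms $g$ and $B$ can be taken out of the resolvent, and the iterates still converge strongly to $P_\Omega0$ (Theorem 3.11 and Corollary 3.12).
2. More generally, any finite number of terms that are lower semicontinuous at the diagonal, and convex and lower semicontinuous in the second variable, can be treated explicitly and in parallel. They need not be monotone individually. Only the whole bifunction and the part left in the resolvent must satisfy the usual conditions (C1)–(C4) below.
3. If $f$ or $\psi$ is continuous, all four terms are separated. If $f$ is continuous, only strongly convex programs are solved.
4. The extra assumptions in item 3 cannot simply be dropped, for any deterministic method using the same information (Theorems 3.15 and 3.16).

We know of no earlier published method with the properties in items 1 and 2. The gain is in generality and in the simplicity of the subproblems, and no rate of convergence is claimed. Unlike some extragradient results, ours require monotonicity rather than pseudomonotonicity.

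Several ingredients are borrowed. The outer iteration is a one-stage version of (1.4), with a step size of the type introduced by López et al. [14]. Averaging forward–backward steps goes back to Bruck [4] and Passty [17], and our error estimate for averages is related to the transportation formula of [5]. Termination of the inner loop rests on a squared-norm version of an estimate of Kobayashi [13], who used it to continue discrete solutions of evolution equations. The negative results use resisting oracles in the sense of [16].

## 2. Preliminaries

We use the elementary relations
$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle,\tag{2.1}$$
$$2\langle q-q',u-y\rangle=\|q-y\|^2-\|q'-y\|^2+\|q'-u\|^2-\|q-u\|^2.\tag{2.2}$$
If $C$ is nonempty, closed and convex and $x^*=P_C0$, then $\langle x^*,x^*-y\rangle\le0$ for all $y\in C$. If $T:H\to H$ is nonexpansive, then $I-T$ is demiclosed at $0$ (Browder's principle).

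The conditions imposed in [9] on the terms of (1.2) are:

- (C1) $f(x,x)=0$ for all $x\in K$;
- (C2) $f(x,y)+f(y,x)\le0$ for all $x,y\in K$;
- (C3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$ for all $x,y,z\in K$;
- (C4) each $f(x,\cdot)$ is convex and lower semicontinuous;
- (C5) $g(x,x)-g(x,y)-g(y,x)+g(y,y)\ge0$ for all $x,y\in K$;
- (C6) each $g(x,\cdot)$ is convex;
- (C7) $g$ is continuous on $K\times K$;
- (C8) $B$ is continuous and monotone;
- (C9) $\psi$ is convex and lower semicontinuous.

Continuity refers to the relative norm topology, and $K$ may have empty interior. Under (C1)–(C9), each of $g(x,y)-g(x,x)$, $\langle Bx,y-x\rangle$ and $\psi(y)-\psi(x)$ satisfies (C1)–(C4). Hence so does the bifunction (1.2).

**Definition 2.1.** A *splitting* of $F$ is a decomposition $F=G+\Phi_1+\dots+\Phi_m$, $m\ge1$, into real bifunctions on $K$ such that $F$ and $G$ satisfy (C1)–(C4), and each $\Phi_i$ satisfies (C1), (C4) and
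$$\liminf_{(x,y)\to(p,p)}\Phi_i(x,y)\ge0\qquad\forall p\in K.\tag{L}$$

Every continuous bifunction satisfying (C1) has property (L). So does $\langle Bx,y-x\rangle$ when $B$ is locally bounded on $K$.

**Lemma 2.2** ([1], [6, Lemma 2.12]). *Let $F$ satisfy (C1)–(C4) and let $r>0$. For each $x\in H$ there is exactly one point $p=T_r^Fx\in K$ with*
$$rF(p,y)\ge\langle x-p,y-p\rangle\qquad\forall y\in K.$$
*The mapping $T_r^F$ is firmly nonexpansive, and $\mathrm{Fix}(T_r^F)=EP(F)$ is closed and convex.*

If $0<r\le r'$ and $p=T^F_{r'}x$, then $p=T_r^F(p+\frac r{r'}(x-p))$. Nonexpansiveness gives $\|T_r^Fx-p\|\le\|x-p\|$, so
$$\|x-T_r^Fx\|\le2\|x-T^F_{r'}x\|.\tag{2.3}$$

**Lemma 2.3** (see [9, Lemmas 2.1 and 3.6]). *If $S:K\to H$ is $\tau$-demimetric, then $\mathrm{Fix}(S)$ is closed and convex. For $x\in K$, $z\in\mathrm{Fix}(S)$ and $\lambda>0$,*
$$\|S_\lambda x-z\|^2\le\|x-z\|^2-\lambda(1-\tau-\lambda)\|x-Sx\|^2.$$

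*Proof.* A point $z\in K$ is fixed if and only if it satisfies the inequality in (1.1) for all $x\in K$, as the choice $x=z$ shows. This gives the first assertion. For the second, expand the square and use (1.1). □

**Lemma 2.4** ([19]). *Let $a_n\ge0$, $b_n\in\mathbb R$, $\delta_n\in(0,1)$, $\sum\delta_n=\infty$ and $a_{n+1}\le(1-\delta_n)a_n+\delta_nb_n$. Suppose that $\limsup_kb_{n_k}\le0$ for each subsequence with $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$. Then $a_n\to0$.*

Call $(p,v)\in K\times H$ an $\varepsilon$-*pair* for $F$ if $p$ is the mean of finitely many points $u_0,\dots,u_{N-1}\in K$ such that
$$\frac1N\sum_{j}F(u_j,y)\ge\langle v,y-p\rangle-\varepsilon\qquad\forall y\in K.\tag{2.4}$$
For example, $(T_1^Fx,\,x-T_1^Fx)$ is a $0$-pair.

**Lemma 2.5.** *Let $F$ satisfy (C2). If $(p,v)$ is an $\varepsilon$-pair and $(p',v')$ is an $\varepsilon'$-pair, then $\langle v-v',p-p'\rangle\ge-\varepsilon-\varepsilon'$.*

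*Proof.* Average (2.4) as $y$ runs over the points $u'_k$ defining $p'$. Do the same with the pairs interchanged, add, and use $F(u_j,u_k')+F(u_k',u_j)\le0$. □

The double induction in the next proof follows Kobayashi [13].

**Lemma 2.6.** *Let $\{p_k\}_{k\ge0}\subset H$ be bounded, let $t_k>0$ with $\sum_{k\ge1}t_k<\infty$, and put $h_k=(p_{k-1}-p_k)/t_k$. Suppose that, for some $C\ge0$,*
$$\langle h_j-h_k,p_j-p_k\rangle\ge-C\qquad\forall j,k\ge1.$$
*Then $\{p_k\}$ converges strongly.*

*Proof.* Put $a_{j,k}=\|p_j-p_k\|^2$, $s_k=t_1+\dots+t_k$ and $D=\sup_{j,k}\|p_j-p_k\|$. Expanding squares gives
$$a_{j-1,k}\ge a_{j,k}+2t_j\langle h_j,p_j-p_k\rangle,\qquad a_{j,k-1}\ge a_{j,k}-2t_k\langle h_k,p_j-p_k\rangle.\tag{2.5}$$
Consequently,
$$(t_j+t_k)a_{j,k}\le t_ka_{j-1,k}+t_ja_{j,k-1}+2Ct_jt_k.\tag{2.6}$$
Fix $n\ge1$ and let $M=2C+2D\|h_n\|$. We claim that
$$a_{j,k}\le b_{j,k}:=M(s_j-s_k)+2C(s_k-s_n)\qquad(j\ge k\ge n).\tag{2.7}$$
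This is clear for $j=k$. The hypothesis and the first inequality in (2.5) give $a_{j,n}\le a_{j-1,n}+Mt_j$, which proves (2.7) for $k=n$. For $j>k>n$ we have
$$t_kb_{j-1,k}+t_jb_{j,k-1}+2Ct_jt_k=(t_j+t_k)b_{j,k},$$
so (2.7) follows from (2.6) by induction on $j+k$.

By (2.7), $\limsup_{j,k\to\infty}a_{j,k}\le2C\sum_{i>n}t_i$. Since $n$ is arbitrary, $\{p_k\}$ is a Cauchy sequence. □

## 3. Main results

We first state the assumptions and the algorithm. We then prove convergence, and finally examine how far the splitting can be carried.

**Assumption 3.1.**

- (D1) For $l=1,2$, $K_l$ is a nonempty closed convex subset of a real Hilbert space $H_l$. The bifunction $F_l$ on $K_l$ is given with a splitting, and a point $o_l\in K_l$ is fixed.
- (D2) $A:H_1\to H_2$ is bounded and linear, $S:K_1\to H_1$ is $\tau$-demimetric, $I-S$ is demiclosed at $0$, and the set $\Omega$ in (1.3) is nonempty.
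- (D3) $\delta_n\in(0,1)$, $\delta_n\to0$, $\sum\delta_n=\infty$, and $0<\mu_n=o(\delta_n)$. Moreover $\inf\gamma_n>0$, $\gamma_n+\delta_n\le1$, $\inf r_n>0$, and $0<\inf\lambda_n\le\sup\lambda_n<1-\tau$.

The following two procedures apply to a splitting $F=G+\sum_{i=1}^m\Phi_i$ on $K$ and a tolerance $\varepsilon\in(0,1)$.

**Procedure 3.2** (trial with centre $c\in H$ and length $t\in(0,1]$). Put $s=\varepsilon t^2$, $N=\lceil1/(\varepsilon s)\rceil$ and $q_0=c$. For $j=0,\dots,N-1$ compute
$$\begin{cases}u_j=T_s^Gq_j,\\[2pt] u_j^i=\operatorname{argmin}_{y\in K}\{s\Phi_i(u_j,y)+\frac12\|y-u_j\|^2\},\quad i=1,\dots,m,\\[2pt] q_{j+1}=u_j+\sum_{i=1}^m(u_j^i-u_j)+\frac st(c-u_j),\end{cases}\tag{3.1}$$
and test whether
$$\|u_j-c\|\le1\quad\text{and}\quad\Phi_i(u_j,u_j^i)\ge-\varepsilon/m^2\quad(i=1,\dots,m).\tag{3.2}$$
The trial *fails* as soon as (3.2) is violated. If all $N$ steps pass, it *succeeds* and returns $p=\frac1N\sum_ju_j$.

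**Procedure 3.3** (input $x\in H$, starting point $o\in K$). Set $p=o$, $t=1$ and $\pi=1$. While $\pi>\varepsilon$, run the trial with centre $p+t(x-p)$ and length $t$, and update as follows:

- if it fails, replace $t$ by $t/2$;
- if it succeeds, replace $p$ by the returned point and $\pi$ by $(1-t)\pi$.

When $\pi\le\varepsilon$, output $p$.

A positive multiple of a splitting is again a splitting. Let $R^l_n(x)\in K_l$ denote the output of Procedure 3.3 for $r_nF_l$, with input $x$, starting point $o_l$ and tolerance $\min\{\mu_n^2,1/2\}$.

**Algorithm 3.4.** Fix $x_0,x_1\in H_1$ and $\eta>0$. For $n\ge1$, take $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\mu_n$ and compute
$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ d_n=Aw_n-R_n^2(Aw_n),\\ y_n=w_n-\eta_nA^*d_n,\\ z_n=R_n^1(y_n),\\ x_{n+1}=(1-\gamma_n-\delta_n)w_n+\gamma_nS_{\lambda_n}z_n.\end{cases}\tag{3.3}$$
Here $\eta_n=\min\{\|d_n\|^2/\|A^*d_n\|^2,\eta\}$ if $A^*d_n\ne0$, and $\eta_n=\eta$ otherwise.

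**Remark 3.5.** The sums in Procedure 3.2 can be accumulated, so the number of stored vectors is fixed. Neither $\|A\|$ nor a modulus of continuity is used. In [9], the step $\eta_n$ is computed from the point $z_n$ of (1.4), which itself depends on $\eta_n$. In (3.3) the step is explicit.

In Lemmas 3.6–3.9, a splitting of $F$ and a tolerance $\varepsilon\in(0,1)$ are fixed.

**Lemma 3.6.** *Suppose that step $j$ of a trial passes (3.2), and put*
$$v_j=\frac1s\Big(q_j-u_j+\sum_i(u_j-u_j^i)\Big).$$
*Then $\|q_{j+1}-c\|\le1$, and for all $y\in K$,*
$$F(u_j,y)\ge\langle v_j,y-u_j\rangle-\varepsilon,\tag{3.4}$$
$$\begin{aligned}\|q_{j+1}-y\|^2\le{}&\|q_j-y\|^2-\|q_j-u_j\|^2-2s\langle v_j,u_j-y\rangle\\&-\frac{2s}t\langle u_j-c,u_j-y\rangle+4s\varepsilon.\end{aligned}\tag{3.5}$$

*Proof.* The optimality condition for $u_j^i$ can be written as
$$s\Phi_i(u_j,y)\ge s\Phi_i(u_j,u_j^i)+\|u_j-u_j^i\|^2+\langle u_j-u_j^i,y-u_j\rangle\qquad\forall y\in K.\tag{3.6}$$
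Sum over $i$, add $sG(u_j,y)\ge\langle q_j-u_j,y-u_j\rangle$, and use (3.2). This gives (3.4).

Taking $y=u_j$ in (3.6) gives $\|u_j-u_j^i\|\le\sqrt{s\varepsilon}/m$. Note that $\sqrt{s\varepsilon}=s/t=\varepsilon t<1$. By (3.1) and (3.2),
$$\|q_{j+1}-c\|\le(1-\varepsilon t)\|u_j-c\|+\varepsilon t\le1,\qquad\|q_{j+1}-u_j\|\le2\sqrt{s\varepsilon}.$$
Finally,
$$q_j-q_{j+1}=sv_j+\frac st(u_j-c).\tag{3.7}$$
Substituting (3.7) in (2.2) yields (3.5). □

**Lemma 3.7.** *If a trial succeeds and returns $p$, there is $v\in H$ such that $(p,v)$ is a $4\varepsilon$-pair and*
$$\Big\|v-\frac{c-p}t\Big\|\le\varepsilon.$$

*Proof.* Let $v=\frac1N\sum_jv_j$. Summing (3.7) gives $v-(c-p)/t=(c-q_N)/(sN)$. This vector has norm at most $\varepsilon$, because $\|q_N-c\|\le1$ and $sN\ge1/\varepsilon$.

Now sum (3.5) with $y=p$. Since $\sum_j\langle u_j-c,u_j-p\rangle=\sum_j\|u_j-p\|^2\ge0$ and $\|c-p\|\le1$, we obtain
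$$\frac1N\sum_j\langle v_j,u_j-p\rangle\le\frac{\|c-p\|^2}{2sN}+2\varepsilon\le3\varepsilon.$$
Averaging (3.4) therefore gives $\frac1N\sum_jF(u_j,y)\ge\langle v,y-p\rangle-4\varepsilon$ for all $y\in K$. □

**Lemma 3.8.** *For each $\bar p\in K$ there is $\zeta>0$ such that every trial with $\|c-\bar p\|\le\zeta$ and $t\le\zeta$ succeeds.*

*Proof.* By (L), choose $R\in(0,1/2]$ such that
$$\Phi_i(u,y)\ge-\varepsilon/m^2\quad\text{for all } i \text{ and all }u,y\in K\text{ with }\|u-\bar p\|,\|y-\bar p\|\le2R.\tag{3.8}$$
By (C4), $G(\bar p,\cdot)$ and $F(\bar p,\cdot)$ have continuous affine minorants. Hence (C2) gives $C>0$ with
$$\max\{G(u,\bar p),F(u,\bar p)\}\le C(1+\|u-\bar p\|)\qquad\forall u\in K.\tag{3.9}$$
Since $s\le t^2$, we can choose $\zeta$ so small that the hypotheses imply
$$s<R^2/2,\qquad sC(1+1/R)<R/2,\qquad\|c-\bar p\|^2+t(4C+6)\le R^2/8.\tag{3.10}$$
In particular $\|q_0-\bar p\|\le R/2$. Assume that $\|q_j-\bar p\|\le R/2$. We show that step $j$ passes the test and that $\|q_{j+1}-\bar p\|\le R/2$.

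Put $d=\|u_j-\bar p\|$. The resolvent inequality for $G$ and (3.9) give
$$d^2\le\langle q_j-\bar p,u_j-\bar p\rangle+sG(u_j,\bar p)\le Rd/2+sC(1+d).$$
If $d>R$, division by $d$ contradicts (3.10). Thus $d\le R$, and $\|u_j-c\|\le3R/2\le1$.

Next, the convex function $y\mapsto s\Phi_i(u_j,y)+\frac12\|y-u_j\|^2$ vanishes at $u_j$ and is minimal at $u_j^i$. It is therefore nonpositive on the segment joining them. If $\|u_j^i-u_j\|>R$, its value at the point of this segment at distance $R$ from $u_j$ would be at least $-s+R^2/2>0$, by (3.8). Hence $\|u_j^i-u_j\|\le R$. Now (3.8) shows that step $j$ passes (3.2).

By (3.4) and (3.9), $-\langle v_j,u_j-\bar p\rangle\le2C+1$. Also,
$$-2\langle u_j-c,u_j-\bar p\rangle\le\|c-\bar p\|^2-d^2.$$
With $\alpha=s/t\in(0,1)$ we have $\alpha d^2+\|q_j-u_j\|^2\ge\frac\alpha2\|q_j-\bar p\|^2$. Inserting these three estimates in (3.5) with $y=\bar p$ gives
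$$\|q_{j+1}-\bar p\|^2\le\Big(1-\frac\alpha2\Big)\|q_j-\bar p\|^2+\alpha\big(\|c-\bar p\|^2+t(4C+6)\big)\le\frac{R^2}4.$$
This completes the induction. □

**Lemma 3.9.** *Procedure 3.3 stops after finitely many trials, and its output $p$ satisfies*
$$\|p-T_1^Fx\|\le\sqrt\varepsilon\,\big(3+\|o-T_1^Fx\|\big).\tag{3.11}$$

*Proof.* Put $p^*=T_1^Fx$ and $p_0=o$. Let $t_k$ and $p_k$ be the length and the result of the $k$th successful trial. By Lemma 3.7 there are $4\varepsilon$-pairs $(p_k,\bar v_k)$ with
$$\bar v_k=\frac{p_{k-1}-p_k}{t_k}+x-p_{k-1}+e_k,\qquad\|e_k\|\le\varepsilon.\tag{3.12}$$
Apply Lemma 2.5 to $(p_k,\bar v_k)$ and $(p^*,x-p^*)$, and multiply by $t_k$:
$$\|p_k-p^*\|^2\le\langle(1-t_k)(p_{k-1}-p^*)+t_ke_k,\;p_k-p^*\rangle+4\varepsilon t_k.$$
Using $2\langle a,b\rangle\le\|a\|^2+\|b\|^2$ and convexity of the squared norm, we get
$$\|p_k-p^*\|^2\le(1-t_k)\|p_{k-1}-p^*\|^2+9\varepsilon t_k.$$
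With $\pi_k=\prod_{i\le k}(1-t_i)$, it follows that
$$\|p_k-p^*\|^2\le\pi_k\|o-p^*\|^2+9\varepsilon.\tag{3.13}$$
This proves (3.11) if the procedure stops.

Suppose that it does not stop. We claim that $t\to0$ and that the current point $p$ converges strongly to some $\bar p\in K$. This is clear if only finitely many trials succeed.

If infinitely many succeed, then $\pi_k>\varepsilon$ for all $k$, so $\sum t_k\le\log(1/\varepsilon)$. As $t$ never increases, $t\to0$. By (3.13), $\{p_k\}$ is bounded. By (3.12), $(p_{k-1}-p_k)/t_k$ then differs from $\bar v_k$ by a bounded sequence. Lemma 2.5 gives $\langle\bar v_j-\bar v_k,p_j-p_k\rangle\ge-8\varepsilon$. Thus Lemma 2.6 applies and proves the claim.

The centres $p+t(x-p)$ therefore tend to $\bar p$. By Lemma 3.8, all sufficiently late trials succeed. Then $t$ is eventually constant, contradicting $t\to0$. □

We turn to the outer iteration. Under Assumption 3.1, $\Omega$ is closed and convex by Lemmas 2.2 and 2.3. Put $x^*=P_\Omega0$, $T^l_n=T^{F_l}_{r_n}$ and
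$$\Delta_n=\|Aw_n-T_n^2Aw_n\|^2+\|y_n-T_n^1y_n\|^2+\|z_n-Sz_n\|^2.$$
In the next two proofs, $C$ denotes constants independent of $n$, which may change from line to line.

**Lemma 3.10.** *Under Assumption 3.1 there are $\kappa,C>0$ such that, for all $n$,*
$$\|S_{\lambda_n}z_n-x^*\|^2\le\|w_n-x^*\|^2-\kappa\Delta_n+C\mu_n(1+\|w_n-x^*\|^2).$$

*Proof.* The mappings $T_n^1$ and $T_n^2$ are nonexpansive and fix $x^*$ and $Ax^*$, respectively. Since $T_1^{rF}=T_r^F$, Lemma 3.9 gives
$$\begin{aligned}\|R_n^1(x)-T_n^1x\|&\le C\mu_n(1+\|x-x^*\|)&&(x\in H_1),\\ \|R_n^2(x)-T_n^2x\|&\le C\mu_n(1+\|x-Ax^*\|)&&(x\in H_2).\end{aligned}\tag{3.14}$$
Put $W_n=1+\|w_n-x^*\|$ and $\hat d_n=Aw_n-T_n^2Aw_n$. Then $\|d_n-\hat d_n\|\le C\mu_nW_n$. Firm nonexpansiveness gives
$$\langle\hat d_n,Aw_n-Ax^*\rangle\ge\|\hat d_n\|^2,\qquad\|\hat d_n\|\le\|A\|W_n.$$
The step size satisfies $\eta_n\|A^*d_n\|^2\le\|d_n\|^2$ and $\min\{\eta,(1+\|A\|^2)^{-1}\}\le\eta_n\le\eta$. As $\{\mu_n\}$ is bounded,
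$$\begin{aligned}\|y_n-x^*\|^2&\le\|w_n-x^*\|^2-2\eta_n\langle d_n,Aw_n-Ax^*\rangle+\eta_n\|d_n\|^2\\&\le\|w_n-x^*\|^2-\eta_n\|\hat d_n\|^2+C\mu_nW_n^2.\end{aligned}\tag{3.15}$$
In particular $\|y_n-x^*\|\le CW_n$, so $\|z_n-T_n^1y_n\|\le C\mu_nW_n$ by (3.14). Firm nonexpansiveness of $T_n^1$ now yields
$$\|z_n-x^*\|^2\le\|y_n-x^*\|^2-\|y_n-T_n^1y_n\|^2+C\mu_nW_n^2.\tag{3.16}$$
Apply Lemma 2.3 at $z_n\in K_1$, and note that $\inf_n\lambda_n(1-\tau-\lambda_n)>0$. Together with (3.15) and (3.16), this proves the assertion. □

**Theorem 3.11.** *Let Assumption 3.1 hold. Then each iteration of Algorithm 3.4 uses finitely many steps (3.1), and $\{x_n\}$ converges strongly to the element of minimum norm in $\Omega$.*

*Proof.* The first assertion follows from Lemma 3.9. Put $a_n=\|x_n-x^*\|^2$ and write
$$x_{n+1}-x^*=(1-\delta_n)\xi_n-\delta_nx^*,$$
where
$$\xi_n=\frac{1-\gamma_n-\delta_n}{1-\delta_n}(w_n-x^*)+\frac{\gamma_n}{1-\delta_n}(S_{\lambda_n}z_n-x^*).$$
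Since $\|w_n-x_n\|\le\mu_n$, we have $\|w_n-x^*\|^2\le a_n+C\mu_n(1+a_n)$. With $\kappa'=\kappa\inf\gamma_n>0$, convexity and Lemma 3.10 give
$$(1-\delta_n)\|\xi_n\|^2\le(1-\delta_n)a_n-\kappa'\Delta_n+C\mu_n(1+a_n).\tag{3.17}$$

By convexity again, $a_{n+1}\le(1-\delta_n)\|\xi_n\|^2+\delta_n\|x^*\|^2$. For large $n$ we have $C\mu_n\le\delta_n/2$, and so
$$a_{n+1}\le\Big(1-\frac{\delta_n}2\Big)a_n+\frac{\delta_n}2(1+2\|x^*\|^2).$$
Thus $\{x_n\}$ is bounded, and so are $\{w_n\}$, $\{y_n\}$ and $\{z_n\}$. From (2.1) and (3.17) we now obtain
$$a_{n+1}\le(1-\delta_n)a_n+\delta_nb_n-\kappa'\Delta_n,\qquad b_n=C\frac{\mu_n}{\delta_n}+2\langle x^*,x^*-x_{n+1}\rangle,\tag{3.18}$$
and $\{b_n\}$ is bounded.

Let $\{n_k\}$ satisfy $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$. By (3.18), $\Delta_{n_k}\to0$. Using (3.14) and (3.3), we find successively that, along $n=n_k$,
$$d_n\to0,\quad y_n-w_n\to0,\quad z_n-y_n\to0,\quad S_{\lambda_n}z_n-z_n\to0,\quad x_{n+1}-w_n\to0.$$
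With $r=\inf r_n$, inequality (2.3) also gives
$$y_{n_k}-T_r^{F_1}y_{n_k}\to0,\qquad Aw_{n_k}-T_r^{F_2}Aw_{n_k}\to0.$$

Let $x'$ be a weak cluster point of $\{x_{n_k+1}\}$. Along a further subsequence, $w_{n_k}$, $y_{n_k}$ and $z_{n_k}$ converge weakly to $x'$, and $Aw_{n_k}\rightharpoonup Ax'$. Demiclosedness of $I-S$, $I-T_r^{F_1}$ and $I-T_r^{F_2}$ gives $x'\in\Omega$. Hence $\langle x^*,x^*-x'\rangle\le0$.

This holds for every weak cluster point of the bounded sequence $\{x_{n_k+1}\}$, so $\limsup_kb_{n_k}\le0$. Lemma 2.4 gives $a_n\to0$. □

We now specialize to the problem of [9].

**Corollary 3.12.** *Let $F_1,F_2$ have the form (1.2), with terms satisfying (C1)–(C9), and let (D2) and (D3) hold. For each of them take*
$$\Phi_1(x,y)=g(x,y)-g(x,x),\qquad\Phi_2(x,y)=\langle Bx,y-x\rangle,$$
*and complete the decomposition in one of the following ways:*

1. *with no further assumption, $G(x,y)=f(x,y)+\psi(y)-\psi(x)$;*
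2. *if $\psi$ is continuous on $K$, $G=f$ and $\Phi_3(x,y)=\psi(y)-\psi(x)$;*
3. *if $f$ satisfies (L), in particular if $f$ is continuous, $G(x,y)=\psi(y)-\psi(x)$ and $\Phi_3=f$.*

*Then Algorithm 3.4 is well defined and converges strongly to $P_\Omega0$.*

*Proof.* By (C7) and (C8), $\Phi_1$ and $\Phi_2$ are continuous. Each decomposition is therefore a splitting, and Theorem 3.11 applies. □

In all three cases, the step for $\Phi_2$ in (3.1) is a projection $P_K(u_j-sr_nBu_j)$. In case 3 the resolvent of $G$ is a proximal mapping of $\psi$ on $K$, so every subproblem is a strongly convex program.

**Corollary 3.13.** *For $l=1,2$, let $B_l:K_l\to H_l$ be monotone and norm-to-weak continuous, and let $F_l(x,y)=\langle B_lx,y-x\rangle$. Assume (D2) and (D3), and take $G=0$ and $\Phi_1=F_l$. Then Algorithm 3.4 converges strongly to $P_\Omega0$, using only evaluations of $B_l$, $P_{K_l}$, $A$, $A^*$ and $S$.*

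*Proof.* Conditions (C1)–(C4) are immediate. Weakly convergent sequences are bounded, so $B_l$ is locally bounded and (L) holds. The resolvent of $G=0$ is $P_{K_l}$. □

**Example 3.14.** The following data in $\ell^2$ are covered by Corollary 3.12.

(a) Let $Bx=(kx_k^{2k+1})_{k\ge1}$. This operator is monotone. It is well defined and continuous, because near any given point all coordinates beyond a fixed index lie in $[-1/2,1/2]$, where the functions $k\xi^{2k+1}$ have a common Lipschitz constant. Since $Be_k=ke_k$ for the unit vectors $e_k$, it is neither bounded nor uniformly continuous on the unit ball.

(b) Let $K=\{x:|x_k|\le4^{-k}\ \forall k\}$ and $\varphi(x)=\sum_k2^kx_k$. Put $f(x,y)=\varphi(y)-\varphi(x)$, $\psi(x)=\|x\|^2-\varphi(x)$, $g=0$ and $B=0$. All terms are continuous, and $0$ is the only solution. A subgradient of $\varphi$ on $K$ at $0$ would have coordinates $2^k$, so none exists; the same holds for $\psi$. Thus the sum of the two subdifferentials has no zero, although cases 2 and 3 both apply.

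It remains to ask whether the extra assumptions in cases 2 and 3 can be dropped. The answer is negative already for $g=0$, $B=0$, $S=I$, $A=0$, $K_2=H_2$ and $F_2=0$, and for one fixed compact set $K_1=K$.

Put $\chi(\xi)=(2^{-k}\xi^k)_{k\ge1}\in\ell^2$ for $\xi\in[-1,1]$. Then $\|\chi(\xi)\|\le1$, and $\chi$ is $1$-Lipschitz because $\sum k^24^{-k}<1$. Let
$$K=\Big\{M(\nu)=\int\chi\,d\nu:\ \nu\text{ a Borel probability measure on }[-1,1]\Big\}.\tag{3.19}$$
The map $M$ is affine and continuous from weak convergence of measures to the norm topology. It is injective by the Weierstrass theorem. Hence $K$ is compact and convex, $M$ is a homeomorphism, and we identify $\nu$ with $M(\nu)$. The point mass at $\xi$ is thus $\chi(\xi)$. If $h$ is bounded and lower semicontinuous on $[-1,1]$, then $\nu\mapsto\int h\,d\nu$ is affine and lower semicontinuous on $K$.

At step $n$, a *deterministic method* poses a query determined by the earlier answers, receives an answer, and produces $x_n\in\ell^2$ from the answers so far. It knows $K$, and its memory and computations are unrestricted. Methods making finitely many queries per iteration are included, by repeating outputs.

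**Theorem 3.15.** *Let $K$ be given by (3.19). Consider a deterministic method which queries points $x\in K$ and receives the whole function $f(x,\cdot)$. There is a bounded $f$ satisfying (C1)–(C4) such that $EP(f)$ is a single point and $\{x_n\}$ does not converge weakly to it.*

*Proof.* Put $U_0^+=[1/2,1]$ and $U_0^-=[-1,-1/2]$. When the $n$th query $\nu_n$ is posed, choose Cantor sets $U_n^\pm\subset U_{n-1}^\pm$ of diameter at most $1/n$ with $\nu_n(U_n^\pm)=0$. This is possible because a Cantor set is homeomorphic to its square. It therefore contains uncountably many disjoint Cantor sets, and only countably many of them have positive measure.

Put $U_n=U_n^+\cup U_n^-$ and $\rho_n=\sum_{k=1}^n2^{-k}\mathbf 1_{U_k}$. Answer with the function
$$\nu'\mapsto\iint\operatorname{sign}\big(\rho_n(\xi)-\rho_n(\xi')\big)\,d\nu_n(\xi)\,d\nu'(\xi'),$$
where $\operatorname{sign}0=0$. This defines an infinite run of the method.

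Let $\{\xi^\pm\}=\bigcap_nU_n^\pm$. For $\sigma\in\{+,-\}$ define
$$\rho^\sigma=\sum_{k\ge1}2^{-k}\mathbf 1_{U_k}+\mathbf 1_{\{\xi^\sigma\}},\qquad f^\sigma(\nu,\nu')=\iint\operatorname{sign}\big(\rho^\sigma(\xi)-\rho^\sigma(\xi')\big)\,d\nu(\xi)\,d\nu'(\xi').$$
The bifunction $f^\sigma$ is bounded, antisymmetric and affine in each variable, so (C1)–(C3) hold.

Each set $\{\rho^\sigma\ge a\}$ or $\{\rho^\sigma>a\}$ is one of the closed sets $[-1,1]$, $U_k$, $\{\xi^+,\xi^-\}$, $\{\xi^\sigma\}$, $\emptyset$. Thus the integrand is lower semicontinuous in $\xi'$. By Fatou's lemma, so is its integral in $\xi$. This proves (C4).

For every $\nu$ we have
$$f^\sigma(\chi(\xi^\sigma),\nu)=-f^\sigma(\nu,\chi(\xi^\sigma))=1-\nu(\{\xi^\sigma\}).$$
Hence $EP(f^\sigma)=\{\chi(\xi^\sigma)\}$.

For $\xi\notin U_n$, the signs computed with $\rho_n$ and with $\rho^\sigma$ agree for all $\xi'$. Since $\nu_n(U_n)=0$, every answer is correct for both $f^+$ and $f^-$. The method produces the same sequence for both, and this sequence cannot converge weakly to both $\chi(\xi^+)$ and $\chi(\xi^-)$. □

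For a convex lower semicontinuous $\varphi:K\to\mathbb R$, write
$$\operatorname{prox}_{r\varphi}q=\operatorname{argmin}_{y\in K}\{r\varphi(y)+\tfrac12\|y-q\|^2\}.$$
If $f(x,y)=\varphi(y)-\varphi(x)$, this point is both $T^f_rq$ and $\operatorname{prox}_{rf(x,\cdot)}q$. With $g=0$ and $B=0$, the solutions for (1.2) are then the minimizers of $\varphi+\psi$. They exist because $K$ is compact.

**Theorem 3.16.** *Let $K$ be given by (3.19). Consider a deterministic method which queries triples $(q,r,x)\in\ell^2\times(0,\infty)\times K$ and receives $\operatorname{prox}_{r\varphi}q$, $\operatorname{prox}_{r\psi}q$, $\varphi(x)$ and $\psi(x)$. There are affine lower semicontinuous $\varphi,\psi:K\to[0,1]$ such that $\{x_n\}$ does not converge weakly to a minimizer of $\varphi+\psi$.*

*Proof.* **Step 1: a family of instances.** Let $\{b_n^+\}$ and $\{b_n^-\}$ be nondecreasing sequences in $[1/8,1/4]$, with limits $b^\pm$. Put $\beta_n^\sigma=b_n^\sigma-2^{-n-2}$, so that
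$$\beta_n^\sigma\ge0,\qquad\beta_{n+1}^\sigma-\beta_n^\sigma\ge2^{-n-3},\qquad\beta_n^\sigma\to b^\sigma.$$
Start with $I_0^+=[1/2,1]$ and $I_0^-=[-1,-1/2]$. When the $n$th query $(q_n,r_n,\nu_n)$ is posed, enumerate the atoms of $\nu_n$. For each $\sigma\in\{+,-\}$ choose:

- an interval $J\subset I_{n-1}^\sigma$ of length $L\in(0,1/n]$ with $L(1+\|q_n\|)<r_n2^{-n-3}$;
- distinct points $a^\sigma_{n,1},a^\sigma_{n,2}\in J$ which are not atoms of $\nu_1,\dots,\nu_n$;
- a closed interval $I_n^\sigma\subset J$ of positive length which avoids these two points and the first $n$ atoms of each of $\nu_1,\dots,\nu_n$.

All choices are made by fixed rules depending only on the history.

For $i=1,2$, let $h_{i,n}$ equal $\beta_k^\sigma$ at $a^\sigma_{k,i}$ for $k\le n$ and both $\sigma$, and let it equal $1$ elsewhere. Answer the query as if $\varphi(\nu)=\int h_{1,n}\,d\nu$ and $\psi(\nu)=\int h_{2,n}\,d\nu$. Observe that $x_1,\dots,x_n$ depend only on the numbers $b_k^\pm$ with $k\le n$.

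Let $\{\xi^\sigma\}=\bigcap_nI_n^\sigma$. Define $h_i$ to equal $\beta_k^\sigma$ at $a^\sigma_{k,i}$ for all $k$, to equal $b^\sigma$ at $\xi^\sigma$, and to equal $1$ elsewhere. Since $a^\sigma_{k,i}\to\xi^\sigma$ and $\beta_k^\sigma\to b^\sigma$, the function $h_i$ is lower semicontinuous. Put
$$\varphi(\nu)=\int h_1\,d\nu,\qquad\psi(\nu)=\int h_2\,d\nu.$$

**Step 2: all answers are correct for $\varphi$ and $\psi$.** The functions $h_i$ and $h_{i,n}$ differ only on a countable subset of $I_n^+\cup I_n^-$ that contains no atom of $\nu_n$. Hence the reported values are correct.

Let $h$ be either $h_i$ or $h_{i,n}$, and let $\nu$ minimize
$$r_n\int h\,d\nu+\tfrac12\|M(\nu)-q_n\|^2.$$
On $I_n^\sigma$ we have $h\ge h(a_{n,i}^\sigma)+2^{-n-3}$. Move the mass $\omega=\nu(I_n^\sigma)$ to $a^\sigma_{n,i}$. The first term decreases by at least $\omega r_n2^{-n-3}$. The point $M(\nu)$ moves by at most $\omega L$ within the unit ball, so the second term increases by at most $\omega L(1+\|q_n\|)$. The choice of $L$ forces $\omega=0$.

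Thus both minimizers give no mass to $I_n^+\cup I_n^-$. The two objectives agree on such measures and have unique minimizers, so these minimizers coincide.

**Step 3: choice of the sequences.** The function $h_1+h_2$ equals $2b^\sigma\le1/2$ at $\xi^\sigma$, and it is at least $1$ outside $\{\xi^+,\xi^-\}$. If $b^+<b^-$, the unique minimizer of $\varphi+\psi$ is $\chi(\xi^+)$, whose first coordinate is at least $1/4$. If $b^-<b^+$, it is $\chi(\xi^-)$, whose first coordinate is at most $-1/4$.

Suppose that the method converges weakly to a minimizer on all these instances. Fix $1/8=c_0<c_1<c_2<\dots<1/4$.

Begin with $b_n^+=c_0$ and $b_n^-=c_1$ for all $n$. Some $x_{n_1}$ has first coordinate greater than $1/8$. Raise $b_n^+$ to $c_2$ for $n>n_1$, which leaves $x_1,\dots,x_{n_1}$ unchanged. Now some $x_{n_2}$ with $n_2>n_1$ has first coordinate less than $-1/8$. Raise $b_n^-$ to $c_3$ for $n>n_2$, and continue alternately.

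Each term $b_n^\pm$ is changed only finitely often, so this process defines two nondecreasing sequences in $[1/8,1/4]$. For the corresponding instance, the first coordinate of $x_{n_k}$ is alternately greater than $1/8$ and less than $-1/8$. Hence $\{x_n\}$ does not converge weakly, a contradiction. □
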